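\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Debiased Machine Learning for Count Data: a Short Proof of Asymptotic Normality Based on an Exact Score Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhou, Shepherd and Xiang that the cross-fitted debiased machine learning (DML) estimator in the partially linear Poisson model is asymptotically normal.
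The proof uses the substitution $s=\tanh\{(\theta-\theta_0)/2\}$, under which the score equals its value at $\theta_0$ minus $2s$ times a geometric series in $s$.
Summing the standard errors of the terms shows that, with probability tending to one, the sample average of this series is bounded away from zero for all real $\theta$ at once.
The theorem then follows by division.
No entropy bound, Gateaux derivative, or preliminary proof of consistency is needed.
The argument also shows that a root exists, removes the compact parameter space, and requires a rate only for the product of the two nuisance errors.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
The effect of a binary treatment on a count outcome is often summarized by a ratio of expected counts.
The partially linear Poisson model holds this ratio constant and leaves the effect of the covariates unspecified.
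\citet{zhou26} estimate the log ratio by debiased machine learning (DML), and their Theorem~1 states that the estimator is asymptotically linear and normal at the root-$n$ rate.
This result is the basis of their confidence intervals.

When a score is linear in the target parameter, the estimator is a ratio of two averages and is easy to analyze.
The score used here is nonlinear in the parameter, and its sample average need not be monotone.
For this reason it has been studied with general theorems for nonlinear scores.
We show that it can be handled almost exactly as a linear score is.

\subsection{Literature review}
\citet{chernozhukov18} give the general theory of DML, with separate results for linear scores (their Theorem~3.1) and nonlinear scores (their Theorem~3.3).
The nonlinear result rests on a maximal inequality for empirical processes.
\citet{zhou26} prove their theorem by checking its hypotheses, which include Neyman orthogonality, an identification inequality, a uniform covering-number bound, and three rate conditions, one of them on second Gateaux derivatives.

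More elementary general proofs are due to \citet{syrgkanis17} and \citet{mackey18}.
They start from consistency, which requires its own argument.
They then linearize in the parameter and expand to second order in the nuisance functions.
As stated, these results do not cover the present theorem: the first assumes bounded nuisance derivatives, which fails for unbounded counts, and the second assumes $L_4$ rather than $L_2$ rates.

The score belongs to the doubly robust class of \citet{robins01}.
The closest earlier work is \citet{yadlowsky21}, whose estimating function reduces to this score when the treatment effect is constant.
They also obtain normality from Theorem~3.3 of \citet{chernozhukov18}.
The variable $Z$ used below appears in their derivative matrix, and they note that this matrix has a positive definite limit although it may not be definite in finite samples.
Our proof exploits the same positivity.

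Two other ingredients are standard.
The product form of the bias is typical of doubly robust scores \citep{rotnitzky21}.
The conditional second-moment argument for cross-fitting is that of \citet{chernozhukov18}; see also \citet{kennedy20}.

\subsection{Our contribution}
What we add is an exact formula for the score in the variable $s=\tanh\{(\theta-\theta_0)/2\}$, in which the slope is a geometric series.
With it, we
(1) replace covering numbers and general uniform laws of large numbers by one geometric sum;
(2) obtain existence of a root, its root-$n$ rate, and its linear expansion from a single equation, with no separate identification or consistency step;
and (3) prove the full theorem of \citet{zhou26} under weaker hypotheses.
The only probabilistic tools needed for the theorem are the Markov and Cauchy--Schwarz inequalities, Slutsky's lemma, and the classical central limit theorem.

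\section{Model setup and estimating equations}
This section recalls the model and the score of \citet{zhou26}.

\subsection{Partially linear Poisson model}
The data $W_1,\dots,W_n$ are independent copies of $W=(Y,A,\bX)$, with outcome $Y\ge0$, treatment $A\in\{0,1\}$, and covariates $\bX\in\mathcal X\subseteq\RR^p$.
They satisfy
\begin{equation}\label{eq:model}
\EE[Y\mid A,\bX]=\lambda_0:=e^{\theta_0A+g_0(\bX)},
\qquad
\PP(A=1\mid\bX)=\pi_0(\bX).
\end{equation}
The target is $\theta_0\in\RR$.
The Poisson model further specifies that $Y$ is conditionally Poisson, but we use only equation~\eqref{eq:model}.
From now on we suppress the argument $\bX$.

\subsection{The score function}
For candidate nuisance functions $\eta=(g,\pi)$, the score is
\begin{equation}\label{eq:score}
\psi(W;\theta,\eta)=\big(A-\mu(\theta)\big)\big(Y-e^{\theta A+g}\big),
\qquad
\mu(\theta)=\frac{\pi e^\theta}{1-\pi+\pi e^\theta}.
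\end{equation}
Thus the odds of $\mu(\theta)$ are $e^\theta$ times the odds of $\pi$.
Write $\eta_0=(g_0,\pi_0)$ and $\psi_0(W)=\psi(W;\theta_0,\eta_0)$, and let $\mu_0$ be the value of $\mu(\theta_0)$ at $\pi=\pi_0$.
The Jacobian and the asymptotic variance are
\begin{align*}
J_0&=\EE[\partial_\theta\psi(W;\theta_0,\eta_0)]
=\EE\big[-\mu_0(1-\mu_0)(Y-\lambda_0)-(A-\mu_0)A\lambda_0\big],\\
\sigma_0^2&=J_0^{-2}\,\EE[\psi_0^2].
\end{align*}

\section{Estimation procedure}
Fix $K\ge2$ and partition the indices into folds $I_1,\dots,I_K$, independently of the data.
Let $\hat\eta_k=(\hat g_k,\hat\pi_k)$ be fitted by any method that does not use the observations in $I_k$.
Set
\[
\hat\psi_i(\theta)=\psi(W_i;\theta,\hat\eta_k)\quad\text{for }i\in I_k,
\qquad
\hat\Psi(\theta)=\frac1n\sum_{i=1}^n\hat\psi_i(\theta).
\]
The DML estimator $\hat\theta$ is a root of $\hat\Psi$.
The variance $\sigma_0^2$ is estimated by
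\[
\hat\sigma^2=\hat J^{-2}\,\frac1n\sum_{i=1}^n\hat\psi_i(\hat\theta)^2,
\qquad
\hat J=\hat\Psi'(\hat\theta).
\]

\section{Theory}
This section states the assumptions and results; all proofs are in the Appendix.
We write $\EE_n$ for the average over $W_1,\dots,W_n$ and $\norm{\cdot}_\infty$ for the supremum norm on $\mathcal X$.
The norm $\norm{\cdot}_{P,2}$ is the $L_2$ norm under the law of $W$, with any fitted function held fixed.

\begin{assumption}[Regularity conditions]\label{ass:reg}
The law of $W$ satisfies equation~\eqref{eq:model}, and:
\begin{enumerate}[label=(\alph*)]
\item $g_0$ is bounded on $\mathcal X$, and $\pi_0$ takes values in a compact subset of $(0,1)$;
\item $\EE[Y^2]<\infty$ and $\EE[\psi_0^2]>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Accuracy of the nuisance estimators]\label{ass:ml}
For each fold $k$:
\begin{enumerate}[label=(\alph*)]
\item $\Delta_k:=\norm{\hat g_k-g_0}_\infty+\norm{\hat\pi_k-\pi_0}_\infty=o_p(1)$;
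\item $b_k:=\norm{\hat g_k-g_0}_{P,2}\,\norm{\hat\pi_k-\pi_0}_{P,2}=o_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
Assumptions 1 and 2 of \citet{zhou26} imply ours.
They ask for a moment of $Y$ of order $q>2$, and for each factor of $b_k$ to be $o_p(n^{-1/4})$.
They also assume that $J_0\neq0$ and restrict $\theta$ to a compact set $\Theta\supseteq(\theta_0-\delta_n,\theta_0+\delta_n)$, where $\delta_n$ is at least of order $n^{-1/2}\log n$.
\end{remark}

The proof rests on two identities, one for the dependence of the score on $\theta$ and one for its dependence on $\eta$.
For $\eta=(g,\pi)$ with $0<\pi<1$, define
\[
m=\mu(\theta_0),\qquad r=1-2m,\qquad Z=Y+e^{g}\,\frac{A-\pi}{\pi},\qquad H=m(1-m)Z.
\]
None of these depends on $\theta$, and $|r|<1$.
A subscript $0$ denotes their values at $\eta_0$.

\begin{proposition}[Exact Identities for the Score]\label{prop:exact}
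For every $\theta\in\RR$, with $s=\tanh\{(\theta-\theta_0)/2\}\in(-1,1)$,
\begin{equation}\label{eq:exact}
\psi(W;\theta,\eta)=\psi(W;\theta_0,\eta)-2s\,\frac{H}{1-sr}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bias}
\EE[\psi(W;\theta_0,\eta)\mid\bX]=\frac m\pi\,(\pi_0-\pi)(e^{g_0}-e^{g}).
\end{equation}
\end{proposition}

Proposition~\ref{prop:exact} is proved in Appendix~\ref{app:exact} and is used in Appendix~\ref{app:normal} to prove the main result.

\begin{theorem}[Asymptotic Normality of the DML Estimator]\label{thm:normal}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ml} hold. Then $J_0<0$, $0<\sigma_0^2<\infty$, and:
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt n\,\delta_n\to\infty$, then $\hat\Psi$ has a root in $(\theta_0-\delta_n,\theta_0+\delta_n)$ with probability tending to one.
\item Every real-valued estimator $\hat\theta$ with $\hat\Psi(\hat\theta)=o_p(n^{-1/2})$ satisfies
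\[
\sqrt n\,\sigma_0^{-1}(\hat\theta-\theta_0)
=-\frac1{\sqrt n}\sum_{i=1}^n(\sigma_0J_0)^{-1}\psi_0(W_i)+o_p(1)\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{theorem}

By part (a), the set $\Theta$ of Remark~\ref{rem:compare} contains a root with probability tending to one.
Part (b) therefore applies to any choice of root in $\Theta$ or in $\RR$, and to any minimizer of $|\hat\Psi|$ over $\Theta$.
In particular, Theorem~\ref{thm:normal} contains Theorem~1 of \citet{zhou26}.
Their Corollary~1 also holds under our assumptions.

\begin{corollary}[Validity of Wald intervals]\label{cor:variance}
In the setting of Theorem~\ref{thm:normal}(b), $\hat\sigma^2\xrightarrow{p}\sigma_0^2$ and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma\xrightarrow{d}N(0,1)$.
\end{corollary}

\section{Conclusion}
We proved asymptotic normality of the Poisson DML estimator by writing its estimating equation as an intercept minus $2s$ times a slope.
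The intercept is a cross-fitted average at the single point $\theta_0$, and the slope is controlled on the whole real line by a geometric series.

The argument has two limitations.
First, the exact formula relies on a binary treatment and a log link, so it does not replace the general theory of nonlinear scores.
Second, like \citet{zhou26}, we treat a scalar effect with uniformly consistent nuisance estimators.
We do not reprove the result of \citet{yadlowsky21}, which allows effect modification and bounded nuisance estimators that converge only in $L_2$.

\appendix
\section*{Appendix}

\section{Proof of the exact identities for the score}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We have
\begin{equation}\label{eq:tilt}
\big(A-\mu(\theta)\big)e^{\theta A}=\mu(\theta)\,\frac{A-\pi}{\pi}.
\end{equation}
Indeed, for $A=0$ both sides equal $-\mu(\theta)$, and for $A=1$ this is the relation between the odds of $\mu(\theta)$ and of $\pi$.
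Substituting into equation~\eqref{eq:score} gives
\[
\psi(W;\theta,\eta)=AY-\mu(\theta)Z.
\]
The odds of $\mu(\theta)$ are those of $m$ multiplied by $e^{\theta-\theta_0}=(1+s)/(1-s)$. Hence
\[
\mu(\theta)=\frac{m(1+s)}{m(1+s)+(1-m)(1-s)}=m+2s\,\frac{m(1-m)}{1-sr}.
\]
The last two displays prove equation~\eqref{eq:exact}.
Next, equations~\eqref{eq:model} and~\eqref{eq:tilt} give
\[
\EE[\psi(W;\theta_0,\eta)\mid A,\bX]=(A-m)e^{\theta_0A}(e^{g_0}-e^g)=\frac m\pi\,(A-\pi)(e^{g_0}-e^g).
\]
Averaging over $A$ given $\bX$ proves equation~\eqref{eq:bias}.
\end{proof}

\section{Proof of normality for the DML estimator}\label{app:normal}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By Assumption~\ref{ass:reg}(a), some compact rectangle $B\subset\RR\times(0,1)$ contains an $\varepsilon$-neighborhood of the range of $\eta_0$.
On $B$ we have $|r|\le\rho$ for a constant $\rho<1$.
Let $f(W;\eta)$ be either $\psi(W;\theta_0,\eta)$ or $H/(1-sr)$.
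For each value of $A$, it is affine in $Y$, with coefficients that are smooth in $(s,g,\pi)$ on the compact box $[-1,1]\times B$.
Therefore,
\begin{equation}\label{eq:lip}
|f(W;\eta_0)|\le C(1+Y),
\qquad
|f(W;\hat\eta_k)-f(W;\eta_0)|\le C(1+Y)\Delta_k\quad\text{if }\Delta_k<\varepsilon.
\end{equation}
Here and below, $C$ denotes constants that do not depend on $n$ or $s$.
In particular, $\psi_0$ and $H_0$ are square integrable, and $\EE[\psi_0]=0$ by equation~\eqref{eq:bias}.

The event $\max_k\Delta_k<\varepsilon$ has probability tending to one.
On this event, averaging equation~\eqref{eq:exact} gives
\begin{equation}\label{eq:main}
\hat\Psi(\theta)=\hat\Psi(\theta_0)-2s\,\hat S(s),
\qquad
\hat S(s)=\frac1n\sum_{i=1}^n\frac{\hat H_i}{1-s\hat r_i},
\end{equation}
where $\hat H_i$ and $\hat r_i$ are evaluated at $W_i$ and $\hat\eta_k$ for $i\in I_k$.
We study the intercept $\hat\Psi(\theta_0)$, then the slope $\hat S$, and then divide.

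\begin{enumerate}[label=\textsc{Step \arabic*.},leftmargin=4em,itemsep=5pt]

\item \emph{The intercept.}
Fix $k$ and condition on $\mathcal D_k$, which consists of the partition and the fitted functions $\hat\eta_k$.
The differences $R_i=\hat\psi_i(\theta_0)-\psi_0(W_i)$, $i\in I_k$, are then i.i.d.
If $\Delta_k<\varepsilon$, their variance is at most $C\Delta_k^2$ by equation~\eqref{eq:lip}.
Their mean is at most $Cb_k$ in absolute value, by equation~\eqref{eq:bias} and the Cauchy--Schwarz inequality, because $m/\pi$ is bounded and $e^g$ is Lipschitz on $B$.
Hence, if $\Delta_k<\varepsilon$, the sum $T_k=n^{-1/2}\sum_{i\in I_k}R_i$ satisfies
\[
\EE[T_k^2\mid\mathcal D_k]\le C(\Delta_k^2+nb_k^2).
\]
By Markov's inequality and Assumption~\ref{ass:ml}, $\PP(|T_k|>a\mid\mathcal D_k)=o_p(1)$ for each $a>0$.
This probability is at most one, so its expectation tends to zero; that is, $T_k=o_p(1)$.
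Summing over the $K$ folds,
\begin{equation}\label{eq:intercept}
\sqrt n\,\hat\Psi(\theta_0)=\sqrt n\,\EE_n[\psi_0]+o_p(1)=O_p(1).
\end{equation}

\item \emph{The slope.}
Let $S(s)=\EE[H_0/(1-sr_0)]$.
Since $\EE[A-\pi_0\mid\bX]=0$, we have $\EE[H_0\mid\bX]=m_0(1-m_0)\EE[Y\mid\bX]>0$.
Differentiating equation~\eqref{eq:exact} at $\theta_0$, where $s=0$ and $ds/d\theta=1/2$, gives $J_0=-\EE[H_0]<0$.
Thus $0<\sigma_0^2<\infty$.
As $r_0$ is a function of $\bX$ with $|r_0|<1$, conditioning on $\bX$ also gives
\begin{equation}\label{eq:sandwich}
\frac{|J_0|}{1+|s|}\le S(s)\le\frac{|J_0|}{1-|s|},\qquad |s|<1.
\end{equation}
In $\hat S$, use equation~\eqref{eq:lip} to replace each $\hat\eta_k$ by $\eta_0$, and expand $(1-sr_0)^{-1}=\sum_{j\ge0}s^jr_0^j$.
The series is dominated by $\sum_j\rho^j$, so it can be averaged term by term.
When $\max_k\Delta_k<\varepsilon$, this yields
\[
\sup_{|s|<1}|\hat S(s)-S(s)|
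\le C\,\EE_n[1+Y]\max_k\Delta_k+\sum_{j\ge0}\big|(\EE_n-\EE)[H_0r_0^j]\big|.
\]
The first term is $o_p(1)$.
The sample mean $\EE_n[H_0r_0^j]$ has standard deviation at most $n^{-1/2}\rho^j\norm{H_0}_{P,2}$, so the sum has expectation at most $n^{-1/2}\norm{H_0}_{P,2}/(1-\rho)$.
Consequently,
\begin{equation}\label{eq:slope}
\sup_{|s|<1}|\hat S(s)-S(s)|=o_p(1).
\end{equation}

\item \emph{Division.}
By equations~\eqref{eq:sandwich} and~\eqref{eq:slope}, with probability tending to one, $\hat S(s)\ge|J_0|/4$ for all $|s|<1$.

At $\theta=\theta_0\pm\delta_n$, the term $2s\hat S(s)$ in equation~\eqref{eq:main} then has sign $\pm$ and absolute value at least $\tfrac12|J_0|\tanh(\delta_n/2)$.
Since $\sqrt n\tanh(\delta_n/2)\to\infty$ and $\hat\Psi(\theta_0)=O_p(n^{-1/2})$, we have $\hat\Psi(\theta_0-\delta_n)>0>\hat\Psi(\theta_0+\delta_n)$ with probability tending to one.
Continuity of $\hat\Psi$ proves (a).

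For (b), put $\hat s=\tanh\{(\hat\theta-\theta_0)/2\}$.
Equations~\eqref{eq:main} and~\eqref{eq:intercept} give
\[
2\sqrt n\,\hat s\,\hat S(\hat s)=\sqrt n\,\EE_n[\psi_0]+o_p(1).
\]
The lower bound on $\hat S$ forces $\hat s=O_p(n^{-1/2})$.
It follows that $\hat S(\hat s)\xrightarrow{p}|J_0|=-J_0$, by equations~\eqref{eq:sandwich} and~\eqref{eq:slope}, and that $\hat\theta-\theta_0=2\operatorname{artanh}\hat s=2\hat s\,(1+o_p(1))$.
Dividing by $\hat S(\hat s)$,
\[
\sqrt n(\hat\theta-\theta_0)=-J_0^{-1}\sqrt n\,\EE_n[\psi_0]+o_p(1).
\]
The right side converges in distribution to $N(0,\sigma_0^2)$ by the central limit theorem and Slutsky's lemma. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Both $\psi$ and $\partial_\theta\psi$ are affine in $Y$, with coefficients that are smooth in $(\theta,g,\pi)$ on $[\theta_0-1,\theta_0+1]\times B$.
Let $f$ be $\psi^2$ or $\partial_\theta\psi$.
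With probability tending to one, for all $k$ and all $i\in I_k$,
\[
|f(W_i;\hat\theta,\hat\eta_k)-f(W_i;\theta_0,\eta_0)|\le C(1+Y_i)^2\big(|\hat\theta-\theta_0|+\Delta_k\big).
\]
The average of the right side is $o_p(1)$.
By the law of large numbers, $n^{-1}\sum_i\hat\psi_i(\hat\theta)^2\xrightarrow{p}\EE[\psi_0^2]$ and $\hat J\xrightarrow{p}J_0\ne0$.
Both claims now follow from Theorem~\ref{thm:normal} and Slutsky's lemma.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:normal} also applies when the law of $W$ varies with $n$.
Suppose that $|\theta_0|$, $\norm{g_0}_\infty$, and $\EE[Y^q]$ for some $q>2$ stay bounded, that $\pi_0$ stays in a fixed compact subset of $(0,1)$, and that $|J_0|$ and $\EE[\psi_0^2]$ stay bounded away from zero.
Then $B$, $\varepsilon$, $\rho$, and $C$ can be chosen independently of $n$.
The only change is that the last line uses Lyapunov's central limit theorem, which applies because $|\psi_0|\le C(1+Y)$.
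\end{remark}

\end{document}
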